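# A Capacity Formula for Robust Signal Extraction under Non-negative Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

A calcium imaging movie consists of a low-rank signal, noise, and light from sources that were not modeled. We ask how accurately the signal can be recovered when each entry receives, with probability at most $\epsilon$, a non-negative contribution of arbitrary size. We assume a bounded signal, a known noise law, and independent or boundedly dependent entries. The noise has a fractional moment, and its characteristic function $\varphi$ decays almost monotonically and at least like $1/|\omega|$. Let $N$ be the number of observations per parameter, and let $a=-\log(1-\epsilon)$. For large $N$ and $N^{-1/3}\le\epsilon\le1-N^{-1/60}$, we show that the minimax mean absolute error in matrix factorization, and in regression with a worst-case design, is

$$\min\Big\{1,\ a(1+a)\Big/\int\log_+\big(N|\varphi(\omega)|^2\big)\,d\omega\Big\},$$

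up to constant factors and a polynomial change of $N$. For Gaussian, Poisson–Gaussian, logistic and Cauchy noise, this determines the error up to constants. The bound is attained at every stationary point of a penalized loss that is convex in expectation, and polynomially many convex steps reach it. Losses that are themselves convex are suboptimal already for a location parameter: they lose a factor $\log N$ under Gaussian noise at fixed $\epsilon$, and are inconsistent under Laplace, logistic or Cauchy noise.

## 1 Introduction

The main errors in calcium imaging have a known sign. Neuropil, out-of-focus cells and cells missed by the extraction algorithm can only add light. Inan, Erdogdu and Schnitzer [1] made this observation the basis of a cell extraction method, which fits a matrix factorization with a one-sided Huber loss. Their optimality result is asymptotic, is proved for one location parameter, and requires contaminated values to exceed the threshold of the loss. It leaves open the question behind the method. What is the best accuracy for the whole movie when the contamination is only known to be non-negative, and can a tractable estimator attain it?

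The closest result is due to Carpentier, Delattre, Roquain and Verzelen [2]. They found the minimax rate for one Gaussian location parameter under sparse non-negative shifts, by inverting tests built from Chebyshev polynomials. For shifts of either sign, the Gaussian location rate is known [3], and mean estimation with general noise has been characterized through a single well-chosen frequency [4]. Estimation of a support boundary under Gaussian noise is a related problem [5]. None of these works treats regression or low-rank matrices.

For those problems, the known guarantees are of a different kind. Bounds for noisy robust PCA with arbitrary sparse errors contain a term that does not vanish at a fixed contamination level [6, 7]. Vanishing error has been obtained for symmetric or randomly signed errors [8, 9], which excludes added light. In Gaussian-design regression with arbitrary response outliers, there is statistical query evidence that efficient algorithms cannot beat error of order $\epsilon$ [10].

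In this work, we answer the question for a bounded signal and a known noise law satisfying the conditions in the abstract, over the range of $\epsilon$ given there. The minimax mean absolute error is governed by one integral, the water-filling capacity of the noise regarded as a filter. The Gaussian exponent $3/2$ of [2] is one value of this integral. Our formula extends that result to general noise, and extends it from one number to an entire matrix. The upper bound also shows that, for fixed $\epsilon<1$, the error tends to zero under every known noise law with a logarithmic moment. With shifts of either sign, this can fail even for one parameter [4].

The main insight is that one-sided contamination plays the role of causality in filtering. A measure on a half-line has a Fourier transform that is analytic in a half-plane, and a logarithmic integral controls how small such a function can be. We build a score from the causal Wiener filter [11] by squaring and integrating. The square makes the expected score monotone, so the loss is convex in expectation although it need not be convex itself. This is what lets a local method succeed in high dimension.

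Several tools are borrowed. Deconvolving a target score is the corrected score method [12, 13], and guarantees for all stationary points appear in [14]. We use offset Rademacher averages [15], the distance to a subdifferential as a dimension [16], and a partition into independent classes [17]. Complex-analytic constructions of indistinguishable pairs appear in [18], and we pass from Fourier bounds to total variation as in [4].

## 2 M-Estimation under Arbitrary Non-negative Contamination

### 2.1 Noise Model & Mathematical Setting

We observe

$$y_i=\theta_i^*+\sigma_i,\qquad i=1,\dots,n,\qquad \theta^*\in[0,D]^n,\tag{1}$$

where $D\ge1$ is known. The noise $z$ has a known law $F$, with $\varphi(\omega)=\mathbb Ee^{i\omega z}$. Each $\sigma_i$ has a law in

$$\mathcal F_\epsilon=\{F*H:\ H\text{ is a law on }[0,\infty),\ H(\{0\})\ge1-\epsilon\},\qquad 0<\epsilon<1.$$

The law $H$ may vary with $i$ and may depend on $\theta^*$. This is the additive form of the model used for regression in [1], in which contaminated pixels carry noise too.

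We assume that the indices can be split into $m$ classes, with the $\sigma_i$ mutually independent inside each class. Independent entries correspond to $m=1$. Larger $m$ allows, for example, uncaptured cells that fire independently across disjoint space–time blocks of at most $m$ entries. The bounds $\epsilon$ and $m$ are known. The error of an estimate is $\|\hat\theta-\theta^*\|_1/n$.

Throughout, we write

$$a=\log\frac1{1-\epsilon},\qquad k=1+a,\qquad \mathcal C_v(s)=\int_{\mathbb R}\log_+\big(s\,v(\omega)^2\big)\,d\omega,\qquad \mathcal C=\mathcal C_{|\varphi|}.$$

The quantity $\mathcal C(s)/4\pi$ is the capacity, at water level $s$, of a Gaussian channel with transfer function $\varphi$.

We call $F$ **regular** if there are $A\ge1$ and $\gamma\in(0,1/4]$ such that

$$\mathbb E|z|^\gamma\le A,\qquad |\varphi(\omega)|\le\frac A{|\omega|},\qquad |\varphi(\omega')|\le A|\varphi(\omega)|\ \text{ whenever }|\omega'|\ge|\omega|.\tag{2}$$

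Gaussian, Laplace, logistic and Cauchy laws are regular. So is the sum of a Poisson background count and independent Gaussian read noise.

### 2.2 The Wiener Score

An *envelope* is an even, square-integrable function $v$ that is non-increasing on $[0,\infty)$ and satisfies $0\le v\le|\varphi|$. We use the convention $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$.

**Definition 1** (*Wiener score*). *Fix an envelope $v$ and a level $s$ with $\mathcal C_v(s)>0$. Put*

$$\lambda=\frac{\mathcal C_v(s)}{40\pi k},\qquad s_1=se^{20k},\qquad w(\omega)=\log\big(1+s_1v(2\omega)^2\big).$$

*Let $O(\zeta)=\exp\big(\frac1{2\pi i}\int\frac{w(\omega)}{\omega-\zeta}d\omega\big)$ for $\operatorname{Im}\zeta>0$, and write $O(\omega)$ for its boundary values. Let $U$ have density $\lambda^2ue^{-\lambda u}$ on $u>0$. Define*

$$\hat g(\omega)=\frac{\sqrt{2\lambda}}{\lambda+i\omega}\,\frac{O(\omega)}{O(i\lambda)}\big(1-e^{-w(\omega)}\big),\qquad W(t)=\mathbb E\int_{t+U}^\infty|g|^2,\qquad \Psi(t)=1-\frac{W(t+k/\lambda)}{W(k/\lambda)}.$$

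*With the convention $0/0=0$, the Wiener score is*

$$\psi(t)=\Psi(t)+\frac1{2\pi}\int\frac{\widehat{\Psi'}(\omega)}{\varphi(\omega)}\,\frac{1-\varphi(\omega)}{i\omega}\,e^{i\omega t}\,d\omega.$$

We denote by $\rho$ a primitive of $\psi$, and set $q(t)=\min\{\lambda t^2,|t|\}$.

**Proposition 2.1.** *Suppose that $\mathbb E\log_+|z|<\infty$. Then $\psi$ is real and continuously differentiable, with*

$$\|\psi\|_\infty\le s_1\big(2+\lambda+\mathbb E\log_+|z|\big),\qquad\|\psi'\|_\infty\le s_1\lambda.$$

*If $\sigma$ has a law in $\mathcal F_\epsilon$, then $t\mapsto\mathbb E\psi(t+\sigma)$ is non-decreasing, and*

$$t\,\mathbb E\psi(t+\sigma)\ \ge\ \tfrac12q(t)-5\epsilon a/\lambda\qquad\text{for all }t\in\mathbb R.\tag{3}$$

All proofs are in the supplementary material. Proposition 2.1 says that the expected loss is convex under every admissible contamination. Its slope points toward the truth outside a window of width $O(a/\lambda)$, which is $O\big(a(1+a)/\mathcal C_v(s)\big)$.

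### 2.3 Lower Bounds for Location Estimation

The next result shows that a window of this form is unavoidable.

**Proposition 2.2.** *Let $F$ be regular. There are $c,C>0$, depending only on $A$ and $\gamma$, with the following property. For $N\ge2$ and $\epsilon\le1-1/N$, there are $Q_0,Q_1\in\mathcal F_\epsilon$ and $\delta\in(0,1]$ such that*

$$\delta\ge c\min\Big\{1,\frac{a(1+a)}{\mathcal C(N^C)}\Big\},\qquad \mathrm{TV}\big(Q_0,\,Q_1(\cdot-\delta)\big)\le\frac1{2N}.$$

Convex losses face a stronger limit. For convex $\rho$, the smallest and largest minimizers of $\sum_i\rho(y_i-\theta)$ over $[0,D]$ are non-decreasing in every observation. This covers the one-sided Huber estimator with any threshold and any fixed bias correction.

**Proposition 2.3.** *Let $F$ have a positive continuous density, and put $\varkappa_N=\sup\{F'(x)/F(x):F(x)\ge1/(4N)\}$. Consider $N$ independent observations from (1) with a common value $\theta^*$. Every estimator that is non-decreasing in each observation has worst-case expected error at least $\frac14\min\{1,a/\varkappa_N\}$.*

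For Gaussian noise, $\varkappa_N=O(\sqrt{\log N})$. For Laplace, logistic and Cauchy noise, $\varkappa_N$ is bounded, so at fixed $\epsilon$ no sequence of convex losses is uniformly consistent.

### 2.4 Generalization to Structured Signals

Let $P$ be a closed proper convex penalty whose domain lies in $[0,D]^n$ and contains $\theta^*$. Set

$$B=s_1\big(2+\mathbb E\log_+|z|+(1+D)\lambda\big),\qquad\Lambda=2mB,\qquad f(\theta)=\sum_{i=1}^n\rho(y_i-\theta_i)+\Lambda P(\theta).$$

We call $\theta\in\operatorname{dom}P$ **nearly stationary** if, with $\tau=\epsilon a/\lambda$ and $\psi$ applied entrywise,

$$\langle\psi(y-\theta),\theta'-\theta\rangle\le\Lambda\big(P(\theta')-P(\theta)\big)+n\tau\qquad\text{for all }\theta'.\tag{4}$$

Every stationary point of $f$ satisfies (4). We measure the complexity of the signal by

$$p=\mathbb E\operatorname{dist}^2\big(\xi,\partial P(\theta^*)\big),$$

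where $\xi$ is a vector of independent uniform signs.

**Proposition 2.4.** *Suppose that $\mathbb E\log_+|z|<\infty$. With the supremum taken over all nearly stationary points,*

$$\mathbb E\sup_\theta\frac{\|\theta-\theta^*\|_1}n\ \le\ \frac{25a}\lambda+\frac{16m^2B^2(D+1/\lambda)\,p}{n\epsilon}.\tag{5}$$

This bound is non-asymptotic. It holds for every $\epsilon\in(0,1)$ and does not require regularity.

## 3 A Fixed-point Solver for the Wiener Score

A nearly stationary point can be found by proximal gradient steps.

---
**Algorithm 1** Fixed-point solver

1. Set $L=s_1\lambda$ and $j=0$, and let $\theta^{(0)}$ minimize $P$.
2. Compute $\theta^{(j+1)}=\operatorname*{argmin}_\theta\ \frac L2\big\|\theta-\theta^{(j)}-L^{-1}\psi(y-\theta^{(j)})\big\|_2^2+\Lambda P(\theta)$.
3. If $2LD\|\theta^{(j+1)}-\theta^{(j)}\|_2\le\sqrt n\,\tau$, **return** $\theta^{(j+1)}$. Otherwise increase $j$ and go to step 2.

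---

**Proposition 3.1.** *For every $y$, Algorithm 1 returns a nearly stationary point after at most $1+8LD^3B/\tau^2$ steps.*

Each step evaluates the fixed scalar function $\psi$ at $n$ points and solves one convex program. With the one-sided Huber score, $L=1$, and $P$ the indicator of a column space, step 2 is the update of the solver in [1].

## 4 Minimax Optimal Signal Extraction

We consider the two problems that arise in cell extraction, each with $r$ cells.

**Regression.** The footprints $\mathbf X\in\mathbb R^{n\times r}$ are known, and $\theta^*=\mathbf X\beta^*$. We put $N=n/r$, and take for $P$ the convex indicator of $\operatorname{range}(\mathbf X)\cap[0,D]^n$.

**Factorization.** The movie is $\mathbf M=\mathbf{ST}+\boldsymbol\Sigma$, where $\mathbf S\in\mathbb R_+^{d_S\times r}$ and $\mathbf T\in\mathbb R_+^{r\times d_T}$ are both unknown. Here $\theta^*=\mathbf{ST}$ and $n=d_Sd_T$. We put $N=\min\{d_S,d_T\}/r$, and take for $P$ the scaled nuclear norm $6\sqrt{d_S+d_T}\,\|\cdot\|_*$, restricted to $[0,D]^n$.

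Step 2 of Algorithm 1 is a quadratic program in the first case and a semidefinite program in the second. Let $\mathcal R$ be the minimax expected error under (1). In regression, we take its supremum over $\mathbf X$.

**Theorem 4.1.** *Let $F$ be regular. There are $c,C,N_0>0$, depending only on $A,\gamma,D,m$, such that in both problems, for $N\ge N_0$ and $N^{-1/3}\le\epsilon\le1-N^{-1/60}$,*

$$c\min\Big\{1,\frac{a(1+a)}{\mathcal C(N^{C})}\Big\}\ \le\ \mathcal R\ \le\ C\min\Big\{1,\frac{a(1+a)}{\mathcal C(N^{1/13})}\Big\}.\tag{6}$$

*The upper bound is attained by every nearly stationary point of the Wiener loss with $s=N^{1/12}$ and $v(\omega)=\min_{|\omega'|\le|\omega|}|\varphi(\omega')|$. Algorithm 1 finds such a point in at most $CN^2$ steps. The lower bound holds already for independent entries.*

The theorem needs no incoherence, no separation of cells, and no condition on the design beyond the bound $D$ on the signal.

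**Corollary 4.2.** *In both problems, the following hold for all sufficiently large $N$.*

*(a) For the noise laws below and all $N^{-1/3}\le\epsilon<1$, we have $\mathcal R\asymp\min\{1,\ a(1+a)/\log^\nu N\}$. The constants depend only on $F,D,m$.*

| Noise | $\nu$ |
|---|---|
| Gaussian, or Poisson plus independent Gaussian | $3/2$ |
| Logistic or Cauchy | $2$ |
| Band-limited, with $\varphi(\omega)=(1-\lvert\omega\rvert)_+$ | $1$ |

*(b) For every $F$ with $\mathbb E\log_+|z|<\infty$ and every fixed $\epsilon<1$, Algorithm 1 with a suitable envelope and level has expected error $O(1/\log N)$.*

At fixed $\epsilon$, we can compare this with Proposition 2.3. Under Gaussian noise, the optimal error is of order $\log^{-3/2}N$, while convex losses cannot beat $\log^{-1/2}N$. Under Laplace noise, $\mathcal C(s)\asymp s^{1/4}$, so the optimal error decays polynomially, while the error of convex losses does not decay at all.

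Some polynomial slack in (6) is necessary for any formula based on $|\varphi|$. The Laplace and Gamma(2) laws both have $|\varphi|=(1+\omega^2)^{-1}$. Consider location estimation from independent observations with $\epsilon=1/2$. Under Gamma(2) noise, the sample minimum has error $O(N^{-1/2})$. Under Laplace noise, compare $\frac12F+\frac12F(\cdot-2\delta)$ with $F(\cdot-\delta)$. Their likelihood ratio equals $\cosh\delta$ outside $[0,2\delta]$ and $1+O(\delta)$ inside. The $\chi^2$ divergence is therefore $O(\delta^3)$, which forces an error of order at least $N^{-1/3}$.

## 5 Conclusion

For regular known noise and a bounded signal, a capacity integral determines the accuracy of signal extraction under non-negative contamination, up to constants and a polynomial change of sample size. A local solver attains this accuracy with a loss that is convex in expectation.

The result concerns the mean absolute error of the product $\mathbf{ST}$. The estimate need not have rank $r$, and identifying the two factors requires further assumptions. Our constants are far too large for practical use, and we have not tested the method on data. Signal-dependent noise and unknown noise laws are not covered.

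# Supplementary Material

## A Proof of Proposition 2.1

We use two classical facts [19]. First, for bounded integrable $w\ge0$, the outer function $O$ is bounded and analytic in the upper half-plane. Its boundary values satisfy $|O|^2=e^w$ almost everywhere, and

$$\log|O(i\lambda)|^2=J:=\frac1\pi\int\frac{\lambda\,w(\omega)}{\lambda^2+\omega^2}\,d\omega.$$

Second, by the Paley–Wiener theorem, a function in the Hardy space $H^2$ of the upper half-plane is the Fourier transform of a function supported on $(-\infty,0]$.

**Step 1: $J\ge10k$.** Let $b=\sup\{\omega\ge0:sv(2\omega)^2\ge1\}$, which lies in $(0,\infty)$. On $(-b,b)$ we have

$$w(\omega)\ge20k+\log_+\big(sv(2\omega)^2\big).$$

If $\lambda\le b$, the Poisson kernel in $J$ gives this interval mass at least $1/2$, so $J\ge10k$. If $\lambda>b$, the kernel is at least $1/(2\pi\lambda)$ on the interval, so $J\ge\mathcal C_v(s)/(4\pi\lambda)=10k$. Hence $\eta:=e^{-J/2}\le e^{-5k}$.

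**Step 2: $g$ is close to an exponential on $t>0$.** Let $e_0(t)=\sqrt{2\lambda}\,e^{-\lambda t}1_{t>0}$. Then $\|e_0\|_2=1$ and $\hat e_0(\omega)=\sqrt{2\lambda}/(\lambda+i\omega)$. Define $g_0$ by

$$\hat g_0=\hat e_0\,e^{-w}\,O/O(i\lambda).$$

Since $|O|e^{-w}\le1$, we have $\|g_0\|_2\le\eta$. Moreover,

$$\hat g+\hat g_0-\hat e_0=\hat e_0\,\big(O/O(i\lambda)-1\big).$$

The second factor is bounded and cancels the pole at $i\lambda$, so the right side belongs to $H^2$. Therefore $g=e_0-g_0$ almost everywhere on $(0,\infty)$.

**Step 3: $|g|^2$ can be deconvolved.** The inequality $e^{w/2}(1-e^{-w})\le(e^w-1)^{1/2}$ gives

$$|\hat g(\omega)|\le\eta\sqrt{s_1}\,|\hat e_0(\omega)|\,v(2\omega).$$

For any $\omega$ and $\omega'$, one of $|2\omega'|$ and $|2\omega'-2\omega|$ is at least $|\omega|$. Since $v\le1$, it follows that $v(2\omega')v(2\omega'-2\omega)\le v(\omega)$. By Cauchy–Schwarz,

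$$\big|\widehat{|g|^2}(\omega)\big|\le\frac1{2\pi}\int|\hat g(\omega')|\,|\hat g(\omega'-\omega)|\,d\omega'\le\eta^2s_1v(\omega).$$

The function $\mu(t)=-W'(t)=\mathbb E|g(t+U)|^2$ is thus continuous, non-negative and integrable, with

$$|\hat\mu(\omega)|\le\eta^2s_1v(\omega)\frac{\lambda^2}{\lambda^2+\omega^2}.\tag{7}$$

**Step 4: the shape of $\Psi$.** We have $\mathbb Ee^{-2\lambda U}=1/9$, and the density of $U$ is at most $\lambda$. For $t\ge0$, Step 2 and the triangle inequality in $L_2$ give

$$\big|\sqrt{W(t)}-e^{-\lambda t}/3\big|\le\eta,\qquad\sqrt{\mu(t)}\ge\sqrt{2\lambda}\,\big(e^{-\lambda t}/3-\eta\big).$$

For $0\le t\le(k+1)/\lambda$ we have $\eta\le e^{-\lambda t}/18$, because $4k-1\ge3>\log18$. On this interval,

$$\frac{\mu(t)}{W(t)}\ge2\lambda\Big(\frac57\Big)^2\ge\lambda,\qquad W(t)\ge\eta^2.$$

The function $\Psi$ is non-decreasing, with $\Psi(0)=0$ and $\Psi\le1$. Integrating $(\log W)'\le-\lambda$ gives

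$$\Psi(t)\ge1-e^{-\lambda t}\ \ \text{on }[0,1/\lambda],\qquad\Psi(t)\le1-e^{-\lambda t}\ \ \text{on }[-k/\lambda,0].\tag{8}$$

**Step 5: the score.** Put $\chi=\widehat{\Psi'}/\varphi$. By (7) and $W(k/\lambda)\ge\eta^2$, we have $\chi\varphi=\widehat{\Psi'}$ everywhere and

$$|\chi(\omega)|\le s_1\lambda^2/(\lambda^2+\omega^2).$$

In particular, $\|\Psi\|_\infty\le\int\Psi'\le s_1$. Next,

$$\mathbb E\int_{-1}^1\frac{|1-e^{i\omega z}|}{|\omega|}\,d\omega\le4\big(1+\mathbb E\log_+|z|\big).\tag{9}$$

Splitting the integral that defines $\psi$ at $|\omega|=1$ proves the bound on $\|\psi\|_\infty$. Conjugate symmetry shows that $\psi$ is real. Differentiation gives $\psi'(t)=\frac1{2\pi}\int\chi e^{i\omega t}d\omega$, and hence the bound on $\|\psi'\|_\infty$.

By Fourier inversion, (9) and Fubini's theorem,

$$\mathbb E\Psi(t+z)-\Psi(t)=\frac1{2\pi}\int\widehat{\Psi'}(\omega)\,\frac{\varphi(\omega)-1}{i\omega}\,e^{i\omega t}\,d\omega.$$

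This cancels the expectation of the integral term in $\psi(t+z)$. Therefore $\mathbb E\psi(t+z)=\Psi(t)$.

**Step 6: contamination.** Let $\sigma\sim F*H$ and $h\sim H$. Then $\bar\psi(t):=\mathbb E\psi(t+\sigma)=\mathbb E\Psi(t+h)$ is non-decreasing, and

$$\Psi(t)\le\bar\psi(t)\le(1-\epsilon)\Psi(t)+\epsilon.$$

For $t\ge0$, (8) and monotonicity give $t\bar\psi(t)\ge q(t)/2$. For $t<0$, put $x=\lambda|t|$. Since $1-\epsilon=e^{-a}$, we obtain in the same way

$$-\bar\psi(t)\ge e^{\min\{x-a,\,1\}}-1.$$

If $x\ge2a$, the right side is at least $\frac12\min\{x,1\}$, and again $t\bar\psi(t)\ge q(t)/2$. If $x<2a$, the right side is at least $-\epsilon$, so $t\bar\psi(t)\ge-2\epsilon a/\lambda$. In that case we also have

$$q(t)/2\le(a/\lambda)\min\{2a,1\}\le3\epsilon a/\lambda.$$

This proves (3). ∎

## B Proof of Proposition 2.2

For a power series, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients. We also write $\|\sum c_lx^l\|_\diamond=\sum(1+l)^{1/4}|c_l|$. Both norms are submultiplicative. Constants $C$ in this section are absolute and may change from line to line.

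**Lemma B.1.** *Let $\alpha_0,\alpha_1,\dots$ be finitely many positive numbers with sum $\alpha\le1$, and suppose that $\alpha_0\ge\alpha/2$. Put*

$$u=\frac x{1-x},\qquad G(u)=\prod_j\frac1{1+\alpha_ju},\qquad\Delta(x)=(1-x)\,G(u).$$

*Then $\Delta(0)=1$ and $\Delta(1)=0$. For an absolute constant $C_0\ge1$, we have $\|\Delta-(1-x)\|_1\le C_0\alpha$ and $\|\Delta\|_\diamond\le C_0$.*

*Proof.* As a function of $x$, $G$ equals $\prod_j(1-x)/(1-(1-\alpha_j)x)$. It has no pole in the closed unit disk, and the values of $\Delta$ at $0$ and $1$ follow. Write

$$\Delta=(1-x)-\alpha x+x\,\Xi(u),\qquad\Xi(u)=\alpha+\frac{G(u)-1}u=\int_0^1\big(G'(\varsigma u)-G'(0)\big)\,d\varsigma.$$

The disk maps into the half-plane $\operatorname{Re}u\ge-1/2$. There,

$$|1+\alpha_ju|\ge\max\{1-\alpha_j/2,\ \alpha_j|u|\}.\tag{10}$$

Since $\prod_j(1-\alpha_j/2)\ge1/2$, this gives

$$|G|\le\min\Big\{2,\frac4{\alpha|u|}\Big\},\qquad|G'|\le2\alpha|G|,\qquad|G''|\le8\alpha^2|G|.$$

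The two expressions for $\Xi$ then yield

$$|\Xi|\le\min\{5\alpha,\ 8\alpha^2|u|\},\qquad|\Xi'|\le\min\{8\alpha^2,\ 11/|u|^2\}.$$

On the circle $x=e^{i\vartheta}$, $|\vartheta|\le\pi$, we have $|u|\le\pi/(2|\vartheta|)$ and $|du/d\vartheta|=|u|^2$. Hence

$$|\Xi|\le C\min\{\alpha,\alpha^2/|\vartheta|\},\qquad|\partial_\vartheta\Xi|\le C\min\{1,\alpha^2/\vartheta^2\}.$$

Expand $\Xi=\sum_{l\ge1}c_lx^l$. Parseval's identity gives $\sum c_l^2\le C\alpha^3$ and $\sum l^2c_l^2\le C\alpha$. By Cauchy–Schwarz,

$$\sum|c_l|\le\Big(\sum_{l\ge1}\frac1{1+\alpha^2l^2}\Big)^{1/2}\Big(\sum(1+\alpha^2l^2)c_l^2\Big)^{1/2}\le C\alpha.$$

Similarly, $\sum l^{1/4}|c_l|\le(\sum l^{-3/2})^{1/2}(\sum l^2c_l^2)^{1/2}\le C$. ∎

**Step 1: choice of parameters.** Let $s\ge e$, to be fixed at the end. Define

$$\bar v(\omega)=\sup_{|\omega'|\ge|\omega|}|\varphi(\omega')|,\qquad\bar w=\log_+(s\bar v^2),\qquad K=\max\{1,\lfloor a/4\rfloor\}.$$

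By (2), $\bar{\mathcal C}:=\int\bar w$ satisfies $0<\bar{\mathcal C}\le\mathcal C(A^2s)<\infty$.

For $j\ge1$, let $b_j$ be $e$ times the length of the interval $\{\omega>0:\bar w(\omega)\ge2Kj\}$. Only finitely many $b_j$ are nonzero, and we discard the rest. Then

$$\sum_{j\ge1}b_j=e\int_0^\infty\Big\lfloor\frac{\bar w}{2K}\Big\rfloor\le\frac{\bar{\mathcal C}}K=:b_0.$$

Set

$$\delta=\min\Big\{1,\frac{K^2\min\{a,1\}}{2C_0\bar{\mathcal C}}\Big\},\qquad\delta_0=\frac\delta K,\qquad\alpha_j=b_j\delta_0.$$

Lemma B.1 applies, with $C_0\alpha\le\min\{a,1\}$. In particular, $\|\Delta\|_1\le3$ and $\|1-\Delta\|_1\le2$. Note that $K^2\min\{a,1\}$ is at least an absolute constant times $a(1+a)$.

**Step 2: the two laws.** We amplify $\Delta$ with the usual majority polynomial:

$$\Delta_K=\sum_{j=K}^{2K-1}\binom{2K-1}j\Delta^j(1-\Delta)^{2K-1-j}.$$

By the binomial theorem, $1-\Delta_K$ is divisible by $(1-\Delta)^K$, and hence by $x^K$. Also $\Delta_K(1)=0$. Thus $\nu:=\Delta_K-1+x^K$ involves only powers $x^l$ with $l\ge K$, and its coefficients sum to zero.

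If $K=1$, then $\|\nu\|_1\le a$. If $K\ge2$, then $\|\nu\|_1\le\|\Delta_K\|_1\le5^{2K-1}\le e^a$. In both cases, $1+\|\nu\|_1/2\le e^a$.

Identify $x^l$ with the point mass at $l\delta_0$, and split $\nu=\nu_+-\nu_-$ into positive and negative parts. Define the probability measures

$$H_0=\frac{1+\nu_+}{1+\|\nu\|_1/2},\qquad H_1=\frac{x^K+\nu_-}{1+\|\nu\|_1/2}.$$

The measure $H_0$ lives on $[0,\infty)$ and has mass at least $1-\epsilon$ at $0$. The measure $H_1$ lives on $[\delta,\infty)$ and has mass at least $1-\epsilon$ at $\delta$. We can therefore take $Q_0=F*H_0$ and $Q_1(\cdot-\delta)=F*H_1$. Their difference is $F*\Delta_K$ divided by a number that is at least $1$.

**Step 3: the Fourier bound.** The characteristic function of $\Delta_K$ is its value at $x=e^{i\omega\delta_0}$. There $|u|\ge1/(|\omega|\delta_0)$. For $1\le j\le\bar w(\omega)/(2K)$ we have $b_j\ge e|\omega|$, so (10) gives $|1+\alpha_ju|\ge e$. The remaining factors of $G$ contribute at most $2$. Hence

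$$|\Delta|\le4e^{1-\bar w/(2K)},\qquad|\Delta_K|\le C^K|\Delta|^K\le C^Ke^{-\bar w/2}.$$

Since $e^{-\bar w/2}\bar v\le s^{-1/2}$, we obtain

$$|\varphi\,\Delta_K|\le C^K\min\{s^{-1/2},A/|\omega|\}.$$

By Plancherel's theorem, $F*\Delta_K$ has a density with $L_2$ norm at most $C^KAs^{-1/4}$.

**Step 4: total variation.** Let $R=s^{1/4}$. By Cauchy–Schwarz, the variation of $F*\Delta_K$ on $[-2R,2R]$ is at most $C^KAs^{-1/8}$. Since $\delta_0\le1$ and $\|\Delta_K\|_\diamond\le C^K$, its variation outside that interval is at most

$$\|\Delta_K\|_1\,\mathbb P(|z|>R)+R^{-1/4}\|\Delta_K\|_\diamond\le C^KAR^{-\gamma}.$$

The total variation distance is therefore at most $C^KAs^{-\gamma/4}$.

The assumption $\epsilon\le1-1/N$ gives $K\le1+\log N$. Taking $s$ to be a sufficiently large power of $N$, with exponent depending only on $A$ and $\gamma$, makes the distance at most $1/(2N)$. The bound on $\delta$ follows from Step 1. ∎

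## C Proof of Proposition 2.3

Let $\delta=\min\{1,a/\varkappa_N\}$, and let $V_1,\dots,V_N$ be independent and uniform on $(0,1)$. Put $y_i=\delta+F^{-1}(V_i)$, which is an uncontaminated sample with $\theta^*=\delta$. For a constant $h>0$, put

$$y_i'=\begin{cases}F^{-1}\big(V_i/(1-\epsilon)\big),&V_i<1-\epsilon,\\ F^{-1}\big((V_i-1+\epsilon)/\epsilon\big)+h,&V_i>1-\epsilon.\end{cases}$$

This is an admissible sample with $\theta^*=0$.

Suppose that $1/(4N)\le V_i<1-\epsilon$. Between $F^{-1}(V_i)$ and $y_i'$, the function $\log F$ increases by $a$ and has slope at most $\varkappa_N$. Hence $y_i'\ge y_i$.

With probability at least $3/4$, every $V_i$ is at least $1/(4N)$. For large $h$, with probability at least $3/4$, we have $y_i'\ge y_i$ at all indices with $V_i>1-\epsilon$. Thus $y'\ge y$ entrywise with probability at least $1/2$.

On that event, $\hat\theta(y')\ge\hat\theta(y)$, which implies $|\hat\theta(y')|+|\hat\theta(y)-\delta|\ge\delta$. One of the two expected errors is therefore at least $\delta/4$. ∎

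## D Proof of Proposition 2.4

Write $t=\theta^*-\theta$ and $D'=D+1/\lambda$. Define

$$\phi_i(t_i)=t_i\,\psi(\sigma_i+t_i),\qquad\bar\phi_i=\mathbb E\phi_i,\qquad\Omega(t)=\frac{\|t\|_2^2}{4D'}+\Lambda\big(P(\theta^*-t)-P(\theta^*)\big).$$

By Proposition 2.1, each $\phi_i$ is $B$-Lipschitz on $[-D,D]$. Let

$$\mathcal Z=\sup_t\Big[\sum_i(\bar\phi_i-\phi_i)(t_i)-\Omega(t)\Big].$$

Here and below, $t$ ranges over $\theta^*-\operatorname{dom}P$.

**Step 1: a deterministic bound.** At a nearly stationary point, (4) with $\theta'=\theta^*$ gives

$$\sum_i\phi_i(t_i)\le\Lambda\big(P(\theta^*)-P(\theta)\big)+n\tau.$$

By (3), $\sum_i\bar\phi_i(t_i)\ge\frac12\sum_iq(t_i)-5n\tau$. Also $t_i^2\le D'q(t_i)$, because $|t_i|\le D$. Combining these three inequalities gives

$$\tfrac14\sum_iq(t_i)\le6n\tau+\mathcal Z.$$

For every real $x$, we have $|x|\le\epsilon/\lambda+q(x)/\epsilon$. Since $\epsilon\le a$, it follows that

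$$\frac{\|t\|_1}n\le\frac{25a}\lambda+\frac{4\mathcal Z}{n\epsilon}.\tag{11}$$

**Step 2: the random term.** Let $I_1,\dots,I_m$ be the independence classes. Then

$$\mathcal Z\le\frac1m\sum_{l=1}^m\sup_t\Big[m\sum_{i\in I_l}(\bar\phi_i-\phi_i)(t_i)-\Omega(t)\Big].$$

Symmetrize inside each class, and split $\Omega$ equally between the sample and its independent copy. The expectation of the $l$-th supremum is then at most

$$\mathbb E\sup_t\Big[2m\sum_{i\in I_l}\xi_i\phi_i(t_i)-\Omega(t)\Big].$$

We use the contraction inequality with an offset [20]. It states that, for $\Lambda$-Lipschitz functions $\tilde\phi_i$ and any offset $\Omega$,

$$\mathbb E_\xi\sup_t\Big[\sum_i\xi_i\tilde\phi_i(t_i)-\Omega(t)\Big]\le\mathbb E_\xi\sup_t\big[-\Lambda\langle\xi,t\rangle-\Omega(t)\big].$$

Apply it with $\tilde\phi_i=2m\phi_i$ for $i\in I_l$, and $\tilde\phi_i=0$ otherwise.

For any $\zeta\in\partial P(\theta^*)$, we have $P(\theta^*-t)-P(\theta^*)\ge-\langle\zeta,t\rangle$. Therefore

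$$-\Lambda\langle\xi,t\rangle-\Omega(t)\le\Lambda\|\zeta-\xi\|_2\|t\|_2-\frac{\|t\|_2^2}{4D'}\le\Lambda^2D'\|\zeta-\xi\|_2^2.$$

Choosing $\zeta$ nearest to $\xi$ gives $\mathbb E\mathcal Z\le\Lambda^2D'p$. Substituting this in (11) proves (5). ∎

## E Proof of Proposition 3.1

Write $\theta$ and $\theta^+$ for consecutive iterates. The optimality condition in step 2 is

$$\psi(y-\theta)+L(\theta-\theta^+)\in\Lambda\,\partial P(\theta^+).\tag{12}$$

Since $\psi$ is $L$-Lipschitz, $\psi(y-\theta^+)$ lies within distance $2L\|\theta^+-\theta\|_2$ of $\Lambda\,\partial P(\theta^+)$. The domain of $P$ has diameter at most $D\sqrt n$. The stopping rule therefore implies (4) at $\theta^+$.

Next, (12), the convexity of $P$ and the Lipschitz bound on $\psi$ give

$$f(\theta^+)\le f(\theta)-\frac L2\|\theta^+-\theta\|_2^2.$$

Every step that does not stop thus lowers $f$ by more than $n\tau^2/(8LD^2)$. Because $\theta^{(0)}$ minimizes $P$ and $\|\psi\|_\infty\le B$, the total decrease is at most $nDB$. The bound on the number of steps follows. ∎

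## F Proofs of Theorem 4.1 and Corollary 4.2

**The complexity $p$.** In regression, $\partial P(\theta^*)$ contains $\operatorname{range}(\mathbf X)^\perp$. Hence $p\le r=n/N$.

In factorization, put $d=d_S+d_T$ and regard $\xi$ as a matrix. Take $1/4$-nets of the two unit spheres. Hoeffding's inequality and a union bound give

$$\mathbb P\big(\|\xi\|_{\rm op}>6\sqrt d\big)\le9^de^{-9d/2}\le e^{-2d}.$$

Let $\mathbf U$ and $\mathbf V$ hold the singular vectors of $\theta^*$, and set $\xi^\perp=(\mathbf I-\mathbf{UU}^T)\,\xi\,(\mathbf I-\mathbf{VV}^T)$. The usual description of the subdifferential of the nuclear norm shows that

$$6\sqrt d\,\mathbf{UV}^T+\xi^\perp\,1\{\|\xi\|_{\rm op}\le6\sqrt d\}\in\partial P(\theta^*).$$

Since $\mathbb E\|\xi-\xi^\perp\|_F^2\le rd$, we obtain

$$p\le3\big(rd+36rd+ne^{-2d}\big)\le114\,rd.$$

In both problems, then, $p/n\le228/N$.

**Upper bound.** By (2), the function $v$ in the theorem is an envelope with $v\ge|\varphi|/A$. For $s=N^{1/12}$ and large $N$, this gives

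$$\mathcal C(N^{1/13})\le\mathcal C(s/A^2)\le\mathcal C_v(s)\le4A\sqrt s.$$

Hence $\lambda\le Cs^{1/2}$ and $B\le Cs^{3/2}(1-\epsilon)^{-20}$.

In the stated range of $\epsilon$, we have $N\epsilon^2(1-\epsilon)^{40}\ge2^{-40}N^{1/3}$. The second term of (5) is therefore at most

$$\frac\epsilon\lambda\cdot\frac{Cs^{7/2}}{N\epsilon^2(1-\epsilon)^{40}}\le\frac{Ca}\lambda.$$

The expected error is thus at most $Ca/\lambda\le Ca(1+a)/\mathcal C(N^{1/13})$. It is also at most $D$.

By Proposition 3.1, the number of steps is at most

$$1+Cs^4(1-\epsilon)^{-40}\epsilon^{-4}\le CN^2.$$

**Lower bound.** In regression, let the columns of $\mathbf X$ be the indicators of $r$ disjoint sets of size $\lfloor N\rfloor$. In factorization, assume by symmetry that $d_S\le d_T$, and choose $\mathbf S$ in the same way. In both cases, at least half of the entries are partitioned into blocks of size $\lfloor N\rfloor$. The signal is constant on each block, and these constants can be chosen freely in $[0,1]$.

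Take $\delta,Q_0,Q_1$ from Proposition 2.2. Independently for each block, choose with equal probability either signal $0$ and i.i.d. errors $Q_0$, or signal $\delta$ and i.i.d. errors $Q_1$. Leave the remaining entries uncontaminated.

The two laws of a block are within total variation distance $1/2$, and the other blocks carry no information about its value. Every entry in a block therefore has Bayes error at least $\delta/4$. Hence $\mathcal R\ge\delta/8$, which completes the proof of Theorem 4.1. ∎

**Corollary 4.2(a).** The listed laws are regular. Direct integration gives $\mathcal C(s)\asymp\log^\nu s$ for large $s$, so the two sides of (6) agree up to constants.

At $\epsilon=1-N^{-1/60}$, the lower bound is a positive constant, because $\nu\le2$. The risk $\mathcal R$ is non-decreasing in $\epsilon$ and is at most $D$. The formula therefore holds for all larger $\epsilon$ as well.

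**Corollary 4.2(b).** Choose $b>0$ such that $|\varphi|\ge1/2$ on $[-b,b]$. Take $v=\frac12 1_{[-b,b]}$ and $s=N^{1/12}$. For fixed $\epsilon$, we then have $\lambda\asymp\log N$ and $B=O(N^{1/12}\log N)$. The first term of (5) is $O(1/\log N)$, and the second is $O(N^{-5/6}\log^2N)$. ∎
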